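# HOW MUCH RESCALING DOES THE ENTROPIC PROXIMAL POINT METHOD NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact entropic proximal point method of Burachik and Dutta, for variational inequalities on the nonnegative orthant, divides its stepsize by the smallest coordinate $r$ of the current iterate. We replace $r$ by an arbitrary positive nondecreasing function $\rho(r)$ and determine which guarantees survive on solvable problems. For maximal monotone operators, with normalized data, unrestricted dimension, and positive error tolerances, the worst-case value of the smallest residual in $N$ iterations has the exact order $\sup_{0<r\le1}\rho(r)\ln(1+(Nr)^{-1/2})$. It tends to zero if and only if $\rho(r)=o(1/\ln(1/r))$, and it has the Euclidean order $N^{-1/2}$ if and only if $\rho(r)=O(\sqrt r)$. Both equivalences also hold for exact steps. The method converges for every continuous operator whose solutions satisfy the Minty inequality if and only if $\int_0^{1/e}dr/(r\rho(r)\ln^2r)=\infty$. Finally, the entropic distance to the solution set decreases Q-linearly on every monotone linear complementarity problem if and only if $\rho(r)=O(r)$.

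**Key words.** variational inequalities, maximal monotone operators, entropic proximal point method, relative errors, rescaling, iteration complexity

**AMS subject classifications.** 65K15, 90C33, 47H05, 90C60

## 1. Introduction.

Consider a point-to-set operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and the orthant $C=\mathbb R^n_+$. The variational inequality problem $VIP(T,C)$ asks for $z\in C$ and $w\in T(z)$ with

$$\langle w,y-z\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

The entropic proximal point method approaches (1.1) from the interior of $C$ through the subproblems

$$0\in\gamma_kT(x^k)+\ln x^k-\ln x^{k-1}.$$

The classical analysis of such methods assumes paramonotonicity (see, e.g., [4, 19]). Silva, Eckstein, and Humes [18] avoided this assumption by tying the stepsize to the curvature of the kernel at the current iterate. Burachik and Dutta [3] combined that idea with the enlargement of $T$ and with relative error criteria modeled on [6]. Their stepsize is $\gamma_k=\lambda_k/r_{k-1}$, where $r_{k-1}=\min_ix_i^{k-1}$ and $\lambda_k$ is bounded away from zero.

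This rule is drastic. If one component of $T$ is identically $1$ and $\lambda_k=1$, the corresponding coordinate obeys $x_i^k\le x_i^{k-1}\exp(-1/x_i^{k-1})$. The stepsizes then grow like a tower of exponentials, and after a few iterations the subproblems are hardly regularized at all. We therefore ask how much of the rescaling is needed, and for what purpose.

We study the method of [3] with

$$\gamma_k=\lambda_k/\rho(r_{k-1}),$$

where $\rho$ is any positive nondecreasing function. A larger $\rho$ leaves more regularization in the subproblems. The answer consists of four necessary and sufficient conditions on $\rho$ near zero. All problems in the table are assumed solvable.

| Guarantee | Class of problems | Holds if and only if |
|---|---|---|
| Convergence to a solution (Theorem 5.2) | continuous, with the Minty inequality at every solution | $\int_0^{1/e}\frac{dr}{r\rho(r)\ln^2r}=\infty$ |
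| Smallest residual tends to zero uniformly (Corollary 5.4) | normalized, maximal monotone, any dimension | $\rho(r)=o(1/\ln(1/r))$ |
| Smallest residual is $O(N^{-1/2})$ uniformly (Corollary 5.4) | the same | $\rho(r)=O(\sqrt r)$ |
| Q-linear decrease of the entropic distance to the solution set (Theorem 6.1) | affine monotone | $\rho(r)=O(r)$ |

The two middle rows come from a formula that gives the order of the worst-case residual for every $\rho$ when the error tolerances are positive (Theorem 5.3). In all four rows, sufficiency is proved under the error criteria of [3], and necessity is proved with exact steps and constant $\lambda_k$. The integral condition also suffices under the maximal monotonicity assumptions of [3]. In particular, the factor $1/r$ in [3, Theorem 5.6(b)] can be lowered to $\ln(1/r)/\ln\ln(1/r)$ for small $r$. We do not claim that the integral condition is necessary within the monotone class.

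We now compare these results with earlier work. No rate is given in [3]. Tseng and Bertsekas [20] obtained rates for linear programs, including one for penalty parameters that are rescaled coordinate by coordinate. The pointwise rate $N^{-1/2}$ for the Euclidean method with relative errors is due to Monteiro and Svaiter [14]. The non-Euclidean pointwise bounds in [9] require a kernel with Lipschitz gradient, which excludes the entropy.

For optimistic multiplicative weights with a constant stepsize, Orabona [15] proves convergence on smooth convex-concave problems. Cai et al. [7] and Lazarsfeld et al. [11] show that small coordinates obstruct uniform nonergodic rates for that method. Azizian et al. [1] show that entropic first order methods with a constant stepsize can be sublinear at degenerate boundary solutions. These works identify the boundary as the source of the difficulty. To our knowledge, the amount of rescaling that removes it has not been determined before.

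Sections 2 and 3 contain the definitions, the method, and the estimates for one iteration. Section 4 constructs the examples behind the lower bounds. Section 5 proves the integral test and the complexity formula, and section 6 treats affine problems. Section 7 comments on the scope of the results.

## 2. Basic definitions.

Logarithms, exponentials, and minima of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $S$ for the solution set of (1.1) and $N_C$ for the normal cone map. We work under either of the following assumptions.

**(A1)** $T$ is maximal monotone, $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$, and $S\neq\emptyset$.

**(A2)** $T:C\to\mathbb R^n$ is continuous, $S\ne\emptyset$, and the Minty inequality $\langle T(x),x-z\rangle\ge0$ holds for all $x\in C$ and $z\in S$.

Assumption (A1) is that of [3]. It makes $T+N_C$ maximal monotone [17], and $S=(T+N_C)^{-1}(0)$. Assumption (A2) covers solvable continuous pseudomonotone problems and corresponds to the notion of coherence in [13]. A solvable affine monotone problem satisfies both.

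Under (A1), the $\varepsilon$-enlargement [5] is

$$T^\varepsilon(x)=\{v:\ \langle w-v,y-x\rangle\ge-\varepsilon\ \text{ whenever } w\in T(y)\}.$$

For $x\in C$ and $y\in\operatorname{int}C$, the entropic Bregman distance is

$$D(x,y)=\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big),\qquad 0\ln0:=0.$$

The inequality $\ln t\le t-1$, applied to $t=\sqrt{y_i/x_i}$ and to $t=x_i/y_i$, gives

$$\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le D(x,y)\le\sum_i\frac{(x_i-y_i)^2}{y_i}.\tag{2.1}$$

If all coordinates of $x$ and $y$ lie in $(0,m]$, then

$$D(x,y)\le D(x,y)+D(y,x)=\langle x-y,\ln x-\ln y\rangle\le m\|\ln x-\ln y\|^2.\tag{2.2}$$

We also use the three point identity [8]: for $y\in C$ and $x,x'\in\operatorname{int}C$,

$$D(y,x')-D(y,x)=\langle\ln x'-\ln x,x'-y\rangle-D(x',x).\tag{2.3}$$

**DEFINITION 2.1.** *A* rescaling function *is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$. We associate with it the nondecreasing function $g(u):=1/\rho(e^{-u})$ and the quantities*

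$$I(\rho):=\int_0^{1/e}\frac{dr}{r\rho(r)\ln^2r}=\int_1^\infty\frac{g(u)}{u^2}\,du,\qquad\psi_N(r):=\rho(r)\ln\Big(1+\frac1{\sqrt{Nr}}\Big).$$

## 3. Rescaled inexact proximal point method.

Fix a rescaling function $\rho$ and constants $c_1>0$, $\sigma\in[0,1)$, and $\hat\lambda>0$. Start from $x^0\in\operatorname{int}C$. Given $x^{k-1}$ and $\lambda_k\ge\hat\lambda$, put $r_{k-1}=\min_ix_i^{k-1}$ and $\gamma_k=\lambda_k/\rho(r_{k-1})$. The $k$th iteration finds $\tilde x^k,x^k\in\operatorname{int}C$, $\tilde v^k\in\mathbb R^n$, and $\varepsilon_k\ge0$ such that, with $D_k:=D(x^k,x^{k-1})$,

$$\tilde v^k\in T^{\varepsilon_k}(\tilde x^k),\tag{B1}$$

$$\ln x^k=\ln x^{k-1}-\gamma_k\tilde v^k,\tag{B2}$$

$$D(\tilde x^k,x^k)\le c_1D_k,\tag{E1}$$

$$\gamma_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)\le\sigma D_k.\tag{E2}$$

When only (A2) is assumed, (B1) means $\varepsilon_k=0$ and $\tilde v^k=T(\tilde x^k)$. The choice $\rho(r)=r$ gives [3, Definition 3.2]. A step is *exact* if $\tilde x^k=x^k$ and $\varepsilon_k=0$.

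**DEFINITION 3.1.** *The* residual *of the $k$th iteration is*

$$R_k:=\max\{\|\min(\tilde x^k,\tilde v^k)\|_\infty,\ \varepsilon_k\}.$$

*The pair $(T,x^0)$ is* normalized *if some $z\in S$ satisfies $\|z\|_1\le1$ and $D(z,x^0)\le1$.*

Note that $R_k=0$ implies $\tilde x^k\in S$. The next proposition follows [3, Proposition 5.1 and Corollary 5.3].

**PROPOSITION 3.2.** *Assume (A1) or (A2). For every $z\in S$,*

$$D(z,x^k)\le D(z,x^{k-1})-(1-\sigma)D_k.\tag{3.1}$$

*Consequently, $\{x^k\}$ and $\{\tilde x^k\}$ are bounded, $\sum_kD_k<\infty$, $\inf_k\gamma_k>0$, and*

$$\|x^k-x^{k-1}\|^2+\|\tilde x^k-x^k\|^2=O(D_k).\tag{3.2}$$

*Proof.* By (2.3) and (B2),

$$D(y,x^k)-D(y,x^{k-1})=\gamma_k\langle\tilde v^k,y-x^k\rangle-D_k\quad\forall y\in C.\tag{3.3}$$

Under (A1), let $w\in(T+N_C)(y)$. The definitions of $T^{\varepsilon}$ and $N_C$ give $\langle\tilde v^k,y-\tilde x^k\rangle\le\langle w,y-\tilde x^k\rangle+\varepsilon_k$. Hence (E2) yields

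$$\langle\tilde v^k,y-x^k\rangle\le\langle w,y-\tilde x^k\rangle+\sigma D_k/\gamma_k.\tag{3.4}$$

Under (A2), the Minty inequality and (E2) give (3.4) for $(y,w)=(z,0)$. In both cases this choice of $(y,w)$ proves (3.1). The other assertions follow from (3.1), (2.1), (E1), and the monotonicity of $\rho$. □

*Remark 3.1.* Under (A2), which all our examples satisfy, an exact step always exists. Let $\Phi(\delta)=-\gamma_kT(\exp(\ln x^{k-1}+\delta))$. If $\delta=\tau\Phi(\delta)$ with $\tau\in(0,1]$, then $x=\exp(\ln x^{k-1}+\delta)$ is an exact step with stepsize $\tau\gamma_k$. Thus $D(z,x)\le D(z,x^{k-1})$, which bounds $x$, and hence $\delta$, independently of $\tau$. Schaefer's theorem now gives a fixed point of $\Phi$.

The following lemma estimates the residual without any dependence on the dimension.

**LEMMA 3.3.** *Put $E_k:=(4/\gamma_k)\ln\big(1+\sqrt{D_k/r_{k-1}}\big)$. Then*

(a) $\|\min(\tilde x^k,\tilde v^k)\|_\infty\le\max\{E_k,(1+\sqrt{c_1})^2D_k\}$,

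(b) $\varepsilon_k\le(\sigma+4\sqrt{c_1})D_k/\gamma_k+(\sqrt{c_1}+c_1/2)E_kD_k$.

*Proof.* Fix $i$, and write $a=x_i^{k-1}$, $b=x_i^k$, and $c=\tilde x_i^k$, so that $\gamma_k\tilde v_i^k=\ln(a/b)$. Let $\alpha_i=|\sqrt a-\sqrt b|$ and $\beta_i=|\sqrt c-\sqrt b|$. By (2.1) and (E1),

$$\sum_i\alpha_i^2\le D_k,\qquad\sum_i\beta_i^2\le c_1D_k.$$

If $b\ge a$, then $\tilde v^k_i\le0$ and

$$\gamma_k|\tilde v_i^k|=\ln(b/a)=2\ln(1+\alpha_i/\sqrt a)\le\gamma_kE_k/2.\tag{3.5}$$

If $D_k<b<a$, then $\sqrt a\le2\sqrt b$, and so

$$0<\gamma_k\tilde v_i^k=2\ln(1+\alpha_i/\sqrt b)\le2\ln\big(1+2\sqrt{D_k/r_{k-1}}\big)\le\gamma_kE_k.$$

If $b<a$ and $b\le D_k$, then $\tilde v_i^k>0$ and $c\le(1+\sqrt{c_1})^2D_k$. This proves (a).

By (E2), $\gamma_k\varepsilon_k$ is at most $\sigma D_k$ plus the sum over $i$ of the terms $(c-b)\ln(b/a)$. For $b<a$, such a term is at most $(2\sqrt b\,\beta_i)(2\alpha_i/\sqrt b)=4\alpha_i\beta_i$. For $b\ge a$, we have $c-b\le2(\sqrt a+\alpha_i)\beta_i+\beta_i^2$ and $\sqrt a\ln(b/a)\le2\alpha_i$. By (3.5), the term is then at most

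$$4\alpha_i\beta_i+\gamma_kE_k(\alpha_i\beta_i+\beta_i^2/2).$$

Summation and the Cauchy–Schwarz inequality give (b). □

## 4. Examples of slow convergence and of nonconvergence.

In this section $J$ denotes the rotation of $\mathbb R^2$ through a right angle.

### 4.1. A traveling wave.

In the first example the coordinates leave the boundary one after another. Each iteration uses only a small part of the initial distance, but it leaves one component of $T$ substantially negative. The point is that this can happen with a positive definite matrix.

**PROPOSITION 4.1.** *Let $0<r\le2^{-16}/N$. There are a normalized affine monotone problem in $\mathbb R^N$ and an exact sequence with $\lambda_k=1$ such that $R_k\ge\psi_N(r)/2$ for $1\le k\le N$.*

*Proof.* Put $K=1/(4\sqrt{Nr})\ge64$ and $z=4Kr(1,\dots,1)$. For $0\le k\le N$, define

$$x_i^k=\begin{cases}4Kr,&i<k,\\ Kr,&i=k,\\ r,&i>k.\end{cases}$$

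Then $\|z\|_1=\sqrt{Nr}\le1$ and $D(z,x^0)\le4KNr\ln(4K)\le(4K)^2Nr=1$.

Let $e_1,\dots,e_N$ be the canonical basis, and let $L$ be the shift given by $Le_i=e_{i+1}$ for $i<N$ and $Le_N=0$. Set

$$\varphi_1=\ln K,\qquad\varphi_2=\ln4,\qquad d_1=(K-1)r,\qquad d_2=3Kr.$$

For $1\le k\le N$ we have $r_{k-1}=r$ and

$$\ln x^k-\ln x^{k-1}=(\varphi_1I+\varphi_2L^\top)e_k,\qquad(I-L)(z-x^k)=(d_2I+d_1L)e_k.$$

Therefore the points $x^k$ are exact iterates for $T(x)=M(x-z)$, where

$$M=\rho(r)(\varphi_1I+\varphi_2L^\top)(d_2I+d_1L)^{-1}(I-L).$$

The $k$th component of $T(x^k)$ equals $-\rho(r)\ln K$. Since $K^2\ge1+4K$, we get $R_k\ge\psi_N(r)/2$.

It remains to check monotonicity. Write an arbitrary vector as $y=(d_2I+d_1L)w$, and let $a=(I-L)w$. Polynomials in $L$ commute, so

$$\langle My,y\rangle=\rho(r)\langle a,(b_0I+b_1L+b_2L^2)w\rangle,$$

where $b_0=\varphi_1d_2$, $b_1=\varphi_1d_1+\varphi_2d_2$, and $b_2=\varphi_2d_1$. Now $Lw=w-a$ and $L^2w=w-a-La$. Since $\|L\|\le1$, we also have $2\langle a,w\rangle\ge\|a\|^2$ and $\langle a,La\rangle\le\|a\|^2$. Hence

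$$\langle My,y\rangle\ge\tfrac12\rho(r)(b_0-b_1-3b_2)\|a\|^2.$$

Finally, $b_0-b_1-3b_2=r[(2K+1)\ln K-(6K-3)\ln4]>0$, because $\ln K\ge3\ln4$. □

### 4.2. A slow rotation.

Slow rotations are the classical worst case for the Euclidean method [2, 10]. Part (i) below adapts them to the entropy. In part (ii), the rotation supplies enough error tolerance to keep two small coordinates oscillating.

**PROPOSITION 4.2.** *The following hold for suitable normalized affine monotone problems, with $\lambda_k=1$.*

(i) *Some exact sequence in $\mathbb R^2$ has $R_k\ge cN^{-1/2}$ for $1\le k\le N$, where $c>0$ depends only on $\rho$.*

(ii) *If $\sigma>0$ and $2^{-16}/N\le r\le1/8$, some sequence generated by the method in $\mathbb R^4$ has $R_k\ge\kappa\psi_N(r)$ for $1\le k\le N$, where $\kappa>0$ depends only on $c_1$ and $\sigma$.*

*Proof.* Let $\zeta=(1/4,1/4)$ and $\tau=1/(10\sqrt N)$, and choose $p^0$ with $D(\zeta,p^0)=1/100$. Consider a sequence satisfying

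$$\ln p^k=\ln p^{k-1}-\tau_kJ(p^k-\zeta),\qquad\tau_k>0.\tag{4.1}$$

By (2.3), $D(\zeta,p^k)=D(\zeta,p^{k-1})-D(p^k,p^{k-1})$. Hence $p^k\in[1/8,1/2]^2$ by (2.1). If all $\tau_k\le\tau$, then (2.2) gives $D(p^k,p^{k-1})\le1/(200N)$. For $1\le k\le N$ it follows that $D(\zeta,p^k)\ge1/200$. By (2.1),

$$\|p^k-\zeta\|\ge\frac1{40},\qquad D(p^k,p^{k-1})\ge\frac{\|\ln p^k-\ln p^{k-1}\|^2}{32}\ge10^{-5}\tau_k^2.\tag{4.2}$$

For (i), take $T(p)=\tau\rho(1/8)J(p-\zeta)$. Its exact iterates satisfy (4.1) with $\tau_k\le\tau$. Thus $R_k\ge\min\{1/8,\tau\rho(1/8)/80\}$.

For (ii), choose $\kappa\in(0,2^{-8}]$ with $18\kappa^2\le10^{-7}\min\{c_1,\sigma\}$, and set $\nu=\kappa/\sqrt{Nr}\le1$. Define

$$T(p,y)=\rho(r)\Big(\tau J(p-\zeta),\ \frac2r\big(y-(r,r)\big)\Big),\qquad z=(\zeta,r,r).$$

Let $p^k$ satisfy (4.1) with $\tau_k=\tau$. For odd $k$, put

$$y^k=r(e^\nu,1),\qquad\tilde y^k=r(1-\nu/2,\ 1+\nu/2),$$

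and for even $k$ interchange the two coordinates. Take $x^k=(p^k,y^k)$, $\tilde x^k=(p^k,\tilde y^k)$, $\tilde v^k=T(\tilde x^k)$, and $\varepsilon_k=0$.

We have $\|z\|_1\le1$ and $D(z,x^0)=1/100+r(e^\nu-1-\nu)\le1$. Also $r_{k-1}=r$, and (B1)–(B2) hold. Since $|\tilde y_i^k-y_i^k|\le3r\nu$,

$$D(\tilde x^k,x^k)\le18r\nu^2=\frac{18\kappa^2}N,\qquad\gamma_k\langle\tilde v^k,\tilde x^k-x^k\rangle\le\frac{6\kappa^2}N.$$

By (4.2), $D_k\ge10^{-7}/N$, so (E1)–(E2) hold for $k\le N$. The sequence can be continued by exact steps. One component of $\tilde v^k$ equals $-\rho(r)\nu$, whence $R_k\ge\rho(r)\nu\ge\kappa\psi_N(r)$. □

### 4.3. A cubic operator.

The last example is a rotation whose angular velocity at time $t$ is proportional to $1/t$. It is coupled to three coordinates whose logarithms stay of order $-t$. The stepsize at time $t$ is then at most of order $g(t)$, and the distance dissipated by the rotation is controlled by $\int g(t)t^{-2}dt$. The lengthening revolutions recall the heteroclinic cycle of May and Leonard [12].

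Let $a_1,a_2,a_3\in\mathbb R^2$ have length $2$ and mutual angles $2\pi/3$. Write $x=(p,s,q)\in\mathbb R^2\times\mathbb R\times\mathbb R^3$ and $P=p-(1,1)$. Put $F_j(P)=(1+\|P\|^2)a_j+P$ and

$$T(x)=\Big(1000\,sJP-\sum_{j=1}^3q_jF_j(P),\ \ s,\ \ \big(\langle F_j(P),P\rangle+q_j\big)_{j=1}^3\Big).\tag{4.3}$$

This operator does not depend on $\rho$.

**PROPOSITION 4.3.** *The operator (4.3) satisfies (A2), and its only solution is $z=(1,1,0,0,0,0)$. Suppose that $I(\rho)<\infty$, and let $\bar\lambda\ge\hat\lambda$. There is $x^0\in\operatorname{int}C$ such that every exact sequence starting at $x^0$, with $\lambda_k\le\bar\lambda$, satisfies $\|x^k-z\|\ge1/10$ for all $k$.*

*Proof.* We have $T(z)=0$ and $\langle T(x),x-z\rangle=s^2+\|q\|^2$. Thus every solution has $s=0$ and $q=0$. Since $T(x)\ge0$ at a solution, it also has $\langle F_j(P),P\rangle\ge0$ for all $j$. Some $j$ satisfies $\langle a_j,P\rangle\le-\|P\|$, and for this $j$,

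$$\langle F_j(P),P\rangle\le-\|P\|\,(1-\|P\|+\|P\|^2).$$

Hence $P=0$, which proves the first assertion.

Choose $t_0\ge200$ so large that

$$\eta:=\bar\lambda\int_{t_0}^\infty\frac{g(u)}{u^2}\,du+6000\,e^{-t_0/500}\le10^{-9}.$$

Let $H(p)=D((1,1),p)=\sum_i(P_i-\ln(1+P_i))$. This function is convex, and

$$\tfrac25\|P\|^2\le H(p)\le\tfrac23\|P\|^2\quad\text{if }\|P\|\le\tfrac14.\tag{4.4}$$

Take $p^0$ with $H(p^0)=1/100$, and let $s_0=1/t_0$ and $q_j^0=e^{-t_0}$. By (3.1),

$$H(p^k)+s_k+\|q^k\|_1=D(z,x^k)\le1/50.$$

Convexity and (4.4) give $\|P^k\|\le1/4$ for all $k$. Consequently $\|F_j(P^k)\|\le3$, and the numbers $b_j^k:=\langle F_j(P^k),P^k\rangle+q_j^k$ satisfy

$$|b_j^k|\le\tfrac34,\qquad b_j^k\ge\langle a_j,P^k\rangle+\tfrac12\|P^k\|^2.\tag{4.5}$$

Introduce

$$t_k=1/s_k,\quad\tau_k=\gamma_k/t_k,\quad u_j^k=-\ln q_j^k,\quad\theta^k=\ln p^k,\quad\xi^k=\gamma_k\sum_jq_j^kF_j(P^k).$$

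Then $\|\theta^k\|\le1/3$, and the exact iteration reads

$$t_k=t_{k-1}e^{\tau_k},\qquad u_j^k=u_j^{k-1}+\gamma_kb_j^k,\qquad\theta^k=\theta^{k-1}-1000\tau_kJP^k+\xi^k.\tag{4.6}$$

*Claim.* For all $k\ge0$ and $j=1,2,3$,

$$\|P^k\|\ge1/10,\qquad t_k/400\le u_j^k\le t_k.\tag{4.7}$$

This holds for $k=0$. Assume it for all indices smaller than $k$, and let $1\le i\le k$. Then $r_{i-1}\ge e^{-t_{i-1}}$, so $\gamma_i\le\bar\lambda g(t_{i-1})$. Since $g$ is nondecreasing,

$$\tau_i\le\bar\lambda\frac{g(t_{i-1})}{t_{i-1}}\le\bar\lambda\int_{t_{i-1}}^\infty\frac{g(u)}{u^2}\,du\le\eta.$$

From $t_i-t_{i-1}=t_i(1-e^{-\tau_i})$ we obtain

$$\tfrac34\gamma_i\le t_i-t_{i-1}\le\gamma_i\le\eta t_i.\tag{4.8}$$

Comparison with the integral therefore gives

$$\sum_{i=1}^k\tau_i^2\le\frac43\bar\lambda\sum_{i=1}^k\frac{g(t_{i-1})(t_i-t_{i-1})}{t_i^2}\le2\eta.\tag{4.9}$$

By (4.5) and (4.8), $|u_j^i-u_j^{i-1}|\le t_i-t_{i-1}$. This proves $u_j^k\le t_k$. It also gives the preliminary bound $u_j^i\ge t_{i-1}/400-\eta t_i\ge t_i/500$. Hence

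$$\sum_{i=1}^k\|\xi^i\|\le12\sum_{i=1}^k(t_i-t_{i-1})e^{-t_i/500}\le\eta.\tag{4.10}$$

Next, (2.3), (2.2), and (4.6) yield

$$H(p^{i-1})-H(p^i)=-\langle\xi^i,P^i\rangle+D(p^i,p^{i-1})\le\tfrac14\|\xi^i\|+\tfrac52\big(250^2\tau_i^2+\|\xi^i\|^2\big).$$

By (4.9) and (4.10), the sum of the right-hand sides is at most $4\cdot10^5\eta<1/300$. Thus $H(p^k)\ge1/150$, and (4.4) gives $\|P^k\|\ge1/10$.

Finally, multiply the last equation of (4.6), at index $i$, by $t_i$ and sum by parts:

$$1000\,J\sum_{i=1}^k\gamma_iP^i=t_0\theta^0-t_k\theta^k+\sum_{i=1}^k(t_i-t_{i-1})\theta^{i-1}+\sum_{i=1}^kt_i\xi^i.$$

The right-hand side has norm at most $(2/3+\eta)t_k\le t_k$. Using (4.5) and (4.8), we conclude that

$$u_j^k\ge t_0-2\Big\|\sum_{i=1}^k\gamma_iP^i\Big\|+\frac1{200}\sum_{i=1}^k\gamma_i\ge t_0-\frac{t_k}{500}+\frac{t_k-t_0}{200}\ge\frac{t_k}{400}.$$

This completes the induction, and (4.7) proves the proposition. □

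## 5. Convergence analysis.

We first show that the condition $I(\rho)<\infty$ in Proposition 4.3 is the only obstruction to convergence. The next lemma allows us to treat (A1) and (A2) together.

**LEMMA 5.1.** *Assume (A1) or (A2), and consider a sequence generated by the method.*

(a) *There are $y^\circ\in\operatorname{int}C$ and $\beta>0$ such that $\langle\tilde v^k,y^\circ-x^k\rangle\le\beta$ for all $k$.*

(b) *For each $\bar x\in C\setminus S$ there are $y\in C$ and $\delta>0$ such that $\langle\tilde v^k,y-x^k\rangle\le-\delta$ for all large $k$ with $\|x^k-\bar x\|<\delta$.*

*Proof.* Under (A1), part (a) follows from (3.4) and Proposition 3.2, with $y^\circ\in\operatorname{dom}T\cap\operatorname{int}C$. If $\bar x\notin S$, the maximality of $T+N_C$ provides $y$ and $w\in(T+N_C)(y)$ with $\langle w,y-\bar x\rangle<0$. The right-hand side of (3.4) equals $\langle w,y-x^k\rangle+o(1)$, which gives (b).

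Under (A2), the sequence $\{\tilde v^k\}$ is bounded, which gives (a). For (b), choose $y\in C$ with $\langle T(\bar x),y-\bar x\rangle<0$, and use the continuity of $T$ and (3.2). □

**THEOREM 5.2.** *If $I(\rho)=\infty$ and (A1) or (A2) holds, then every sequence $\{x^k\}$ generated by the method converges to a solution. If $I(\rho)<\infty$, this conclusion fails for a cubic polynomial operator on $\mathbb R^6$ satisfying (A2), even with exact steps and constant $\lambda_k$.*

*Proof.* The second assertion follows from Proposition 4.3 and Remark 3.1.

For the first, it suffices to find an accumulation point $z\in S$. Indeed, $D(z,x^k)$ is then nonincreasing and has a subsequence tending to zero, so $x^k\to z$ by (2.1). Suppose that no accumulation point belongs to $S$. We will show that $I(\rho)<\infty$.

The set of accumulation points is compact. Cover it by finitely many of the balls in Lemma 5.1(b), with their radii halved. We obtain $\delta>0$, an index $k_0$, and a finite set $Y\subset C$ such that, for each $j\ge k_0$, some $y\in Y$ satisfies

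$$\langle\tilde v^k,y-x^k\rangle\le-\delta\quad\text{whenever }k\ge j\text{ and }\|x^k-x^j\|\le\delta.\tag{5.1}$$

Increase $k_0$ so that $\|x^k-x^{k-1}\|\le\delta/2$ for $k>k_0$.

Let $V_k=1+D(y^\circ,x^k)$, and let $\bar r$ bound all coordinates of all iterates. For fixed $y\in C$,

$$D(y,x^k)=\sum_iy_i\ln(\bar r/x_i^k)+O(1),$$

and these logarithms are nonnegative. Since $y^\circ$ is positive, there is $A>0$ such that

$$D(y,x^k)\le AV_k\quad(y\in Y),\qquad V_k\le A+\|y^\circ\|_1\ln(1/r_k).\tag{5.2}$$

Fix $j\ge k_0$. If $\|x^k-x^j\|\le\delta$ for $j\le k\le\ell$, then (3.3), (5.1), and (5.2) give

$$\delta\sum_{k=j+1}^{\ell}\gamma_k\le AV_j.\tag{5.3}$$

Because $\inf_k\gamma_k>0$, there is a largest such $\ell$, which we call $\ell(j)$. It satisfies $\ell(j)>j$ and $\|x^{\ell(j)}-x^j\|\ge\delta/2$.

By (3.2) and the Cauchy–Schwarz inequality, $\sum_{k=j+1}^{\ell(j)}D_k$ is at least a positive constant divided by $\ell(j)-j$. Bounding $\ell(j)-j$ by means of (5.3), we find $c>0$, independent of $j$, such that

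$$\sum_{k=j+1}^{\ell(j)}D_k\ge\frac c{V_j}\inf_{k>j}\gamma_k.\tag{5.4}$$

Since $\sum_kD_k<\infty$, this forces $V_j\to\infty$. On the other hand, (3.3), Lemma 5.1(a), and (5.3) give

$$V_k\le BV_j\quad(j\le k\le\ell(j)),\qquad B:=1+\beta A/\delta.\tag{5.5}$$

For large $m$, let $j_m\ge k_0$ be the last index with $V_{j_m}\le B^m$. We have $V_k>B^m$ for $k>j_m$, and (5.5) gives $V_{j_m}\ge V_{j_m+1}/B$. Thus $V_k>B^{m-1}$ for all $k\ge j_m$. By (5.2), there is $a>0$ such that, for large $m$,

$$\gamma_k\ge\hat\lambda\,g(aB^m)\quad\forall k>j_m.$$

Inequality (5.5) also gives $\ell(j_m)\le j_{m+1}$, so the intervals $(j_m,\ell(j_m)]$ are disjoint. Summing (5.4) over them, we obtain

$$\sum_m\frac{g(aB^m)}{B^m}<\infty.$$

The integral of $g(u)/u^2$ over $[aB^{m-1},aB^m]$ is at most $g(aB^m)/(aB^{m-1})$. Hence $I(\rho)<\infty$. □

*Remark 5.1.* Suppose that $\rho(r)=(\ln\ln(1/r))^\alpha/\ln(1/r)$ for small $r$. Then the method converges on the whole class (A2) exactly when $\alpha\le1$.

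We turn to uniform rates for monotone problems. Dividing $\rho$ by $\hat\lambda$, we may assume that $\hat\lambda=1$. Define

$$W_N(\rho):=\sup\ \min_{1\le k\le N}R_k.$$

The supremum is taken over all dimensions, all normalized pairs $(T,x^0)$ satisfying (A1), and all sequences generated by the method. Let $W_N^{\rm ex}(\rho)\le W_N(\rho)$ be the same supremum over exact sequences.

**THEOREM 5.3.** *Let $c_1>0$ and $\sigma\in(0,1)$. For every rescaling function $\rho$ there are $c,c'>0$, depending only on $\rho$, $c_1$, and $\sigma$, such that*

$$c\,\Psi_N\le W_N(\rho)\le c'\,\Psi_N\quad\forall N\ge1,$$

*where*

$$\Psi_N:=\sup_{0<r\le1}\rho(r)\ln\Big(1+\frac1{\sqrt{Nr}}\Big)\in(0,\infty].$$

*The upper bound also holds for $\sigma=0$. The lower bound remains true if only affine operators and $\lambda_k=1$ are allowed.*

*Proof.* For a normalized pair, (2.1) and (3.1) give

$$\|x^k\|_1^{1/2}\le\|z\|_1^{1/2}+D(z,x^k)^{1/2}\le2.$$

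Thus $r_k\le4$ and $1/\gamma_k\le\rho(4)$. By (3.1), some $k\in\{1,\dots,N\}$ has $D_k\le1/((1-\sigma)N)$. Since $\ln(1+at)\le a\ln(1+t)$ for $a\ge1$ and $t\ge0$, this $k$ satisfies

$$E_k\le4(1-\sigma)^{-1/2}\psi_N(r_{k-1})\le4(1-\sigma)^{-1/2}\max\{\Psi_N,\rho(4)N^{-1/2}\}.$$

Lemma 3.3 bounds $R_k$ by a constant times $E_k+D_k$. As $\Psi_N\ge\psi_N(1)\ge\rho(1)/(2\sqrt N)$, the upper bound follows.

For the lower bound, we show that $W_N(\rho)\ge c\psi_N(r)$ for every $r\in(0,1]$. Proposition 4.1 covers $r\le2^{-16}/N$, and Proposition 4.2(ii) covers $2^{-16}/N\le r\le1/8$. For $r\ge1/8$ we have $\psi_N(r)\le\rho(1)\sqrt{8/N}$, so Proposition 4.2(i) applies. □

**COROLLARY 5.4.** *Let $\sigma\in[0,1)$, and let $w_N$ denote either $W_N(\rho)$ or $W_N^{\rm ex}(\rho)$. Then the following hold.*

(i) *$w_N\to0$ if and only if $\rho(r)\ln(1/r)\to0$ as $r\downarrow0$.*

(ii) *$w_N=O(N^{-1/2})$ if and only if $\rho(r)=O(\sqrt r)$ as $r\downarrow0$. No rescaling function gives $w_N=o(N^{-1/2})$.*

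(iii) *If $\rho(r)=r^\alpha$ with $\alpha>0$, then $w_N$ has the exact order $N^{-\min\{\alpha,1/2\}}$.*

*Proof.* We use the upper bound of Theorem 5.3 and the examples with exact steps.

(i) For every $a\in(0,1]$,

$$\Psi_N\le\max\Big\{\sup_{0<r\le a}\rho(r)\ln(1+r^{-1/2}),\ \frac{\rho(1)}{\sqrt{Na}}\Big\}.$$

This proves sufficiency. Conversely, Proposition 4.1 gives $w_N\ge\frac14\limsup_{r\downarrow0}\rho(r)\ln(1/r)$ for every $N$.

(ii) Sufficiency follows from $\psi_N(r)\le\rho(r)/\sqrt{Nr}$. Proposition 4.1 gives

$$w_N\ge\rho(2^{-16}/N).\tag{5.6}$$

Since $\rho$ is nondecreasing, this proves necessity. The last assertion is Proposition 4.2(i).

(iii) The case $\alpha\ge1/2$ follows from (ii) and Proposition 4.2(i). For $\alpha<1/2$, the function $t^\alpha\ln(1+t^{-1/2})$ is bounded on $(0,\infty)$. Substituting $t=Nr$ gives $\Psi_N=O(N^{-\alpha})$, and (5.6) is the matching lower bound. □

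## 6. Linear complementarity problems.

None of the guarantees in section 5 requires the full rescaling $\rho(r)=r$ of [3]. We now identify one that does. Let $T(x)=Mx+b$ on $\mathbb R^n$, where $M$ is positive semidefinite but not necessarily symmetric. Assume that $S\ne\emptyset$, and put

$$\Delta_k:=\inf_{z\in S}D(z,x^k).$$

We use the following consequence of Robinson's theorem on polyhedral multifunctions [16]. For every bounded set $X$ there is $\kappa_X>0$ such that

$$\operatorname{dist}(x,S)\le\kappa_X\|\min(x,Mx+b)\|\quad\forall x\in X.\tag{6.1}$$

Neither uniqueness nor strict complementarity is assumed below.

**THEOREM 6.1.** (a) *If $\rho(r)=O(r)$ as $r\downarrow0$, then for every such problem and every sequence generated by the method there is $\vartheta<1$ with $\Delta_k\le\vartheta\Delta_{k-1}$ for all $k$. Moreover, $\{x^k\}$ converges R-linearly to a solution.*

(b) *Otherwise, for $n=1$ and $T(x)=x$, every exact sequence with bounded $\lambda_k$ has $\limsup_k\Delta_k/\Delta_{k-1}=1$.*

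*Proof.* (a) We write $\lesssim$ for an inequality up to a constant independent of $k$, and we abbreviate $r=r_{k-1}$. The iterates are bounded, so $1/\gamma_k\lesssim r$ and $E_k\lesssim\sqrt{rD_k}$. Lemma 3.3 gives

$$\|\min(\tilde x^k,\tilde v^k)\|\lesssim\sqrt{rD_k}+D_k,\qquad\varepsilon_k\lesssim rD_k+D_k^2.$$

Let $m=\|M\|+1$ and $w=\tilde v^k-T(\tilde x^k)$. Testing the definition of $T^{\varepsilon_k}(\tilde x^k)$ at $y=\tilde x^k+w/(2m)$ yields $\|w\|^2\le4m\varepsilon_k$. Let $z^k$ be a point of $S$ nearest to $\tilde x^k$. By (6.1),

$$\|\tilde x^k-z^k\|\lesssim\sqrt{rD_k}+D_k.\tag{6.2}$$

Together with (3.2), this gives $\|x^{k-1}-z^k\|^2\lesssim D_k$.

Let $Z$ be the set of coordinates that vanish on all of $S$, and put $\mu=\sum_{i\in Z}x_i^{k-1}$. We claim that $\mu\lesssim D_k$. This is trivial if $Z$ is empty. Otherwise $r\le\mu$, and (2.1), (E1), and (6.2) give

$$\mu\lesssim\sum_{i\in Z}\tilde x_i^k+D_k\lesssim\sqrt{\mu D_k}+D_k,$$

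which proves the claim.

For $i\notin Z$, apply (3.1) with a solution whose $i$th coordinate is positive. It shows that $x_i^k$ is bounded away from zero. The upper estimate in (2.1), used on these coordinates, now yields

$$\Delta_{k-1}\le D(z^k,x^{k-1})\lesssim\mu+\|x^{k-1}-z^k\|^2\lesssim D_k.$$

By (3.1), $\Delta_k\le\Delta_{k-1}-(1-\sigma)D_k$. Hence $\Delta_k\le\vartheta\Delta_{k-1}$ for some $\vartheta<1$. Finally, $\|x^k-x^{k-1}\|^2\lesssim D_k\lesssim\Delta_{k-1}$. The iterates therefore converge R-linearly, and their limit lies in $S$ by (6.2).

(b) Here $\Delta_k=x^k$ and $\ln(x^{k-1}/x^k)=\lambda_kx^k/\rho(x^{k-1})$, so $x^k$ decreases to zero. For $0<r<x^0$, let $k$ be the first index with $x^k<r$. Then

$$0<\ln(\Delta_{k-1}/\Delta_k)\le\lambda_kr/\rho(r).$$

Letting $r\downarrow0$ along a sequence with $r/\rho(r)\to0$ completes the proof. □

## 7. Concluding remarks.

Up to a constant factor near zero, the rescaling of Burachik and Dutta is the weakest one that gives Q-linear decrease of the entropic distance on all solvable monotone linear complementarity problems. Its square root already gives the Euclidean order for the smallest residual on normalized maximal monotone problems. Slightly less than its logarithm suffices for convergence under (A1) or (A2). The relative errors do not move any of the four thresholds.

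The scope of these statements has three limits. First, we count proximal iterations and not the work inside them. Second, $W_N$ allows arbitrary dimension and imposes no Lipschitz bound, as in the Euclidean theory; Proposition 4.1 uses both freedoms. Third, the operator (4.3) is not monotone, so the necessity of the integral condition is established only for the class (A2).

## REFERENCES

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness*, arXiv:2211.08043, 2022.

[2] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[3] R. Burachik and J. Dutta, *Inexact proximal point methods for variational inequality problems*, SIAM J. Optim., 20 (2010), pp. 2653–2678.

[4] R. S. Burachik and A. N. Iusem, *A generalized proximal point algorithm for the variational inequality problem in a Hilbert space*, SIAM J. Optim., 8 (1998), pp. 197–216.

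[5] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal., 5 (1997), pp. 159–180.

[6] R. S. Burachik and B. F. Svaiter, *A relative error tolerance for a family of generalized proximal point methods*, Math. Oper. Res., 26 (2001), pp. 816–831.

[7] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, *On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games*, arXiv:2503.02825, 2025.

[8] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.

[9] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, *Improved pointwise iteration-complexity of a regularized ADMM and of a regularized non-Euclidean HPE framework*, arXiv:1601.01140, 2016.

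[10] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30 (2020), pp. 1905–1921.

[11] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis, and A. Wibisono, *When and why is optimistic multiplicative weights slow? The geometry of energy dissipation*, arXiv:2605.13242, 2026.

[12] R. M. May and W. J. Leonard, *Nonlinear aspects of competition between three species*, SIAM J. Appl. Math., 29 (1975), pp. 243–253.

[13] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, and G. Piliouras, *Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile*, arXiv:1807.02629, 2018.

[14] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

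[15] F. Orabona, *Last-iterate convergence of optimistic multiplicative weight update*, arXiv:2606.11773, 2026.

[16] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[17] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), pp. 75–88.

[18] P. J. S. Silva, J. Eckstein, and C. Humes, Jr., *Rescaling and stepsize selection in proximal methods using separable generalized distances*, SIAM J. Optim., 12 (2001), pp. 238–261.

[19] M. V. Solodov and B. F. Svaiter, *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Math. Oper. Res., 25 (2000), pp. 214–230.

[20] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Program., 60 (1993), pp. 1–19.
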